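# The Limits of Learning to Link

Claude

*Autonomous unpublished manuscript*

## Abstract

A linkage-based clustering algorithm is specified by a metric on points and a merge function on clusters. Balcan, Dick and Lang showed that a mixture of $L$ metrics and a mixture of $L'$ merge functions can be learned together from polynomially many instances. For one free parameter, they also gave learning algorithms that take polynomial time in the size of the execution tree, which records every possible run on an instance. In this work we show that this guarantee does not extend to learning both mixtures. With only single and complete linkage, distinguishing loss $0$ from loss nearly $1/2$ is NP-hard on one $n$-point instance whose execution tree has at most $2n$ leaves. Under the Exponential Time Hypothesis it cannot be done in time $g(L)n^{o(L)}$. With more merge functions the problem is complete for the existential theory of the reals. We also determine the precision that the learned weights require. For $\tau$-bit distances it is $\Theta(\tau L^{L'})$ bits for every fixed $L'$, and it can be exponential in $n$ when $L=L'$.

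## 1 Introduction

**Overview.** Agglomerative clustering leaves two choices to its user: a distance between points, and a rule that turns it into a distance between clusters. Balcan, Dick and Lang (2020) proposed learning both from labeled instances. Their family mixes $L$ base metrics with weights $\beta$ and $L'$ base merge functions with weights $\alpha$. They proved that $\tilde O((L+L')^2L'/\epsilon^2)$ instances suffice to choose near-optimal weights.

To find the weights, they traverse the *execution tree*, whose paths are the merge sequences that occur for some parameter. For two one-parameter subfamilies this costs polynomial time per edge. Such an output-sensitive guarantee is valuable because their experiments find far fewer pieces than worst-case bounds allow. They indicate that the method carries over to the whole family, with regions bounded by quadratic functions in place of intervals, but they give no running time. In this work we ask how much of the guarantee survives.

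**Our Results.** We prove three lower bounds. Each holds on a single instance with two equal target clusters, Euclidean base metrics, and an execution tree with at most $2n$ leaves. Each separates loss $0$ from loss $1/2-\epsilon$, where $1/2$ is the largest possible loss.

Our first result rules out output-sensitive algorithms, even when the merge functions are just single and complete linkage (Theorem 1). Unless P = NP, no algorithm approximates the best loss in time polynomial in the input size, the size of the execution tree, and the number of connected pieces. Under the Exponential Time Hypothesis (ETH), the exponent cannot be $o(L)$. Enumerating all sign patterns of the quadratic boundaries takes time $n^{O(L)}$, so a small execution tree does not improve the order of the exponent.

Our second result is unconditional and has a matching upper bound (Theorem 2). Throughout the paper, let
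$$r=\min\{L,L'\},\qquad s=\max\{L,L'\},\qquad \kappa=\lfloor s/r\rfloor+1 .$$
For integer distances up to $2^\tau$, with $\tau$ at least a large constant times $\log s$, good weights can require $\tau\kappa^r/10$ bits, and $O(\tau(44\kappa)^r)$ bits suffice. For fixed $L'$ the answer is therefore $\Theta(\tau L^{L'})$: each further merge function multiplies the precision by a factor of order $L$. For $L=L'$, a learner may need exponential time just to write its answer, although it needs only polynomially many samples.

Our third result shows that deciding whether loss zero is attainable is $\exists\mathbb R$-complete, that is, as hard as deciding whether a polynomial system has a real solution (Theorem 3).

**Related work.** Gupta and Roughgarden (2017) introduced this model of algorithm selection, and Balcan et al. (2017) applied it to linkage. The strongest output-sensitive result we know is due to Balcan, Seiler and Sharma (2024). They use a different parameterization, with a free weight for each pair of a metric and a merge function, so that all boundaries are linear. They enumerate the $R$ pieces in time $\tilde O(R^2n^3)$, up to factors depending on the number of parameters. Theorem 1 shows that, under ETH, the original family has no algorithm of this kind.

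Sharma (2026) proves that it is NP-hard to choose a power-mean linkage exponent that gives a prescribed root split. There the merges spell out a truth assignment, so the hardness is compatible with output-sensitive algorithms. That reduction also uses exponentially fine distance offsets, while ours use polynomially bounded integers. Like that construction and the lower bounds of Balcan et al. (2017), ours grows two clusters that compete for new points.

Bilinear inequalities over two simplices also define the minmax value of a three-player game. Hansen et al. (2008) prove that computing this value is W[1]-hard when the parameter is the number of inequalities, and Hansen (2019) proves $\exists\mathbb R$-completeness. What is new in Theorem 3 is the realization by linkage, with a nearly maximal gap and a small execution tree.

Optimizing a single product over a polytope is NP-hard (Pardalos and Vavasis, 1991; Matsui, 1996). Lemma 3 gives the tight parameterized form we need. It is in the spirit of deformed products (Amenta and Ziegler, 1999) and of the clique encoding of Knauer, König and Werner (2015).

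Repeated squaring is the standard source of doubly exponentially small numbers (see Schaefer and Štefankovič, 2017). General separation bounds, such as that of Jeronimo, Perrucci and Tsigaridas (2013), give $\tau2^{O(L+L')}$ bits, which is exponential even for $L'=2$. Our sharper bound combines three known ideas: the optimality conditions for team-maxmin strategies (von Stengel and Koller, 1997), multihomogeneous counting of equilibria (McKelvey and McLennan, 1997), and perturbed resultants (Canny, 1990).

## 2 Encoding Inequalities as Clustering Instances

We use the model of Balcan, Dick and Lang (2020), with $L,L'\ge2$. An instance consists of $n$ points, their distances under metrics $d_1,\dots,d_L$, and a target clustering. A parameter is a pair $(\alpha,\beta)\in\Delta_{L'}\times\Delta_L$ of probability vectors. Starting from singletons, the algorithm repeatedly merges the two clusters that minimize
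$$D_\alpha(A,B;d_\beta)=\sum_i\alpha_iD_i(A,B;d_\beta),\qquad d_\beta=\sum_j\beta_jd_j .$$
Ties are broken by a fixed order on pairs of clusters. Any order will do, except that for membership in complexity classes we take it to be lexicographic.

The loss is the fraction of misclassified points under the best pruning of the resulting tree and the best matching to the target clusters. With two target clusters, the only pruning is the split at the root. The *execution tree* has a node for each initial sequence of merges that occurs for some parameter. The *region* of a node is the set of those parameters.

A merge function is *2-point-based* if its value is the distance of a pair in $A\times B$ that depends only on the ordering of the distances between $A$ and $B$. Our lower bounds use the following examples.

**Definition 1 (Quantile linkages).** Let $\rho_i(q)=1+\lfloor (i-1)(q-1)/(L'-1)\rfloor$. The merge function $D_i$ returns the $\rho_i(q)$-th smallest of the $q=|A||B|$ distances between $A$ and $B$.

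For $L'=2$ these are single and complete linkage, and $L'=3$ adds the median distance.

**Definition 2 (Thin instance).** An instance is *thin* if it has two target clusters of size $n/2$, its base metrics are Euclidean and integer valued, and its execution tree under the quantile linkages has at most $2n$ leaves.

A *form* is a function $f(\alpha,\beta)=\sum_{i,j}F_{ij}\alpha_i\beta_j$. It has *height* at most $H$ if its coefficients are integers in $[-H,H]$. The key step in all our lower bounds is that a thin instance can test any list of forms.

**Lemma 1.** *Let $f_1,\dots,f_m$ be forms of height at most $H$, where $m,H\ge1$, and let $f_0=2\alpha_{L'}-1$. Let $n\ge\max\{2m+2,4L'\}$ be even. In time polynomial in $n$, $L$ and $\log H$, one can build a thin $n$-point instance with distances below $40n^4H$ such that:*

1. *The loss is $0$ wherever $f_0,\dots,f_m$ are all positive.*
2. *The loss is at least $1/2-m/n$ wherever one of them is negative.*
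3. *If $L'=2$, the forms $f_1,\dots,f_{m-1}$ are affine on $\Delta_2\times\Delta_L$, and no parameter makes all of $f_0,\dots,f_m$ nonnegative, then every leaf has a convex region.*

*Proof sketch.* Points join one of two growing clusters in a fixed order, and the targets are the odd and the even points. For each form there is a point whose merge distances to the two clusters differ by exactly that form. Once a point joins the wrong cluster, the complete linkage term sends every later point to the wrong cluster too. One failed test thus causes a large loss and leaves little room for further branching. The full proof is in Appendix A. ∎

It is convenient to change coordinates to
$$x_i=4L'\alpha_i-1\quad(i<L'),\qquad y_j=4L\beta_j-1\quad(j<L).\tag{1}$$

**Definition 3 (System).** A *system* is a list of inequalities $P(x,y)>0$, where each $P$ is an integer polynomial that is affine in $x$ for fixed $y$ and affine in $y$ for fixed $x$. The list always begins with $0<x_i<1$ and $0<y_j<1$ for all $i,j$. Its *norm* is the largest sum of absolute coefficients of any $P$. A *strict solution* makes every $P$ positive, and a *weak solution* makes every $P$ nonnegative.

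**Lemma 2.** *Let $\epsilon\in(0,1/2)$. A system with $m$ inequalities and norm $\Lambda$ yields a thin instance with $n=2\lceil m/\epsilon\rceil$ points and distances below $640n^4LL'\Lambda$. Every strict solution gives a parameter with loss $0$, and every parameter with loss below $1/2-\epsilon$ gives a weak solution. If $L'=2$, only the last inequality is not affine, and there is no weak solution, then every leaf has a convex region.*

*Proof.* Under (1), each $P$ equals the form whose coefficients are its values at pairs of vertices of the two simplices. This form has height at most $16LL'\Lambda$. Every point of the open unit box corresponds to a parameter with $\alpha_{L'}>1/2$. Since $m\ge2L'$, Lemma 1 applies. ∎

Strict solutions form an open set, so none of our lower bounds depends on ties.

**Extensions.** If we allow a sample of instances and a smaller gap, the metrics can be fixed in advance to be the coordinate distances $d_j(a,b)=|a_j-b_j|$. Then $\beta$ is a vector of feature weights for the $\ell_1$ distance.

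**Proposition 1.** *A system with $m$ inequalities yields $m$ instances of $2L'+1$ points in $\mathbb Z^L$ with the following property. Under the coordinate distances, their average loss is $0$ at strict solutions, and at least $1/(m(2L'+1))$ at parameters that are not weak solutions.*

The NP-hardness, $\exists\mathbb R$-hardness and precision bounds below therefore also apply to minimizing empirical loss over feature weights and merge weights. For single and complete linkage, five points per instance suffice.

## 3 Output-Sensitive Algorithm Selection

In this section $L'=2$, so the learner mixes single and complete linkage while also mixing $L$ metrics.

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$. There is a polynomial-time map from a graph $G$ and an integer $2\le\omega\le|V(G)|$ to a thin instance with $L=2\omega+1$ metrics and distances $n^{O(1)}$ such that:*

- *If $G$ has a clique of size $\omega$, then a nonempty open set of parameters has loss $0$.*
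- *Otherwise, every parameter has loss at least $1/2-\epsilon$, and every leaf has a convex region.*

The difficulty is that $\alpha$ supplies only one variable, while a clique consists of $\omega$ independent choices. The next lemma extracts all of them from one product. Together with Lemma 2, it proves Theorem 1.

**Lemma 3.** *For a graph $G$ on $N$ vertices and $2\le\omega\le N$, one can construct in polynomial time a system with one $x$-variable, $2\omega$ $y$-variables, between $N$ and $O(\omega^2N^2)$ inequalities, and norm $O(N^2)$. Only its last inequality is not affine. It has a strict solution if $G$ has a clique of size $\omega$, and no weak solution otherwise.*

*Proof sketch.* The variables come in pairs $(w_l,p_l)$. The one product forces $p_1\le w_1^2$. Linear inequalities pass this nonconvex property from each pair to the next, while allowing $w_{l+1}$ to be $w_l$ with its leading digit removed. Each leading digit names a vertex. With $p_l$ standing in for $w_l^2$, one linear inequality excludes a disk around each non-edge. The full proof is in Appendix B. ∎

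Let $E$ be the number of edges of the execution tree, $R$ the total number of connected components of the leaf regions, and $\tau$ the bit length of the distances.

**Corollary 1.** *Consider estimating the minimum loss on one instance to within $1/5$, with single and complete linkage. Unless P = NP, this cannot be done in time polynomial in $n,L,\tau,E,R$. Under ETH, it cannot be done in time $g(L)(n+\tau+E+R)^{o(L)}$ for any computable $g$.*

*Proof.* Apply Theorem 1 with $\epsilon=1/20$. If there is no clique, then $E\le2n^2$ and $R\le2n$. Run the algorithm for the time that these values allow, and report a clique unless it halts with an estimate above $1/5$. This decides the clique problem. That problem is NP-hard, and under ETH it has no algorithm with running time $g(\omega)N^{o(\omega)}$ for computable $g$ (Chen et al., 2006). ∎

The exponent is optimal up to a constant factor. For $L'=2$, the run is determined by the signs of $O(n^8)$ quadratic functions (Balcan, Dick and Lang, 2020). Their sign patterns can be enumerated in time $n^{O(L)}\operatorname{poly}(\tau)$ (Basu, Pollack and Roy, 2006).

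## 4 Parameter Precision

In this section we determine how many bits are needed to write down good weights. Logarithms are to base 2.

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for all $L,L'\ge2$ and integers $\tau\ge1$.*

*(a) Fix any 2-point-based merge functions, and let $B=\lceil C(44\kappa)^r(\tau+\log s)\rceil$. For almost every parameter, there is a parameter whose coordinates are multiples of $2^{-B}$ and that makes the same merges on every instance with integer distances at most $2^\tau$.*

*(b) Let $\epsilon\in(0,1/2)$ and $\tau\ge C\log(s/\epsilon)$. There is a thin instance with $O(s/\epsilon)$ points and distances at most $2^\tau$ on which a nonempty open set of parameters has loss $0$. Every rational parameter with loss below $1/2-\epsilon$ has a coordinate whose denominator is at least $2^{\tau\kappa^r/10}$.*

In (b), all coordinates of such a parameter are at least $1/(4s)$, so floating-point notation does not help. With $L=L'$ and fixed $\epsilon$, we obtain instances with $O(\log n)$-bit distances on which good weights need $2^{\Omega(n)}$ bits.

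**The lower bound.** Each variable of the smaller simplex can raise a number to the power $\kappa$, using $\kappa-1$ variables of the larger simplex.

*Proof of Theorem 2(b).* Call the variables (1) of the smaller simplex $u_1,\dots,u_{r-1}$, and those of the larger simplex $v_2,\dots,v_s$. Let $a=\kappa-1$ and $b=2^{\lfloor\tau/4\rfloor}$, and define the constants $u_0=v_1=1/b$. Write $p\approx q$ for the two inequalities $q/2<p<q$. Impose
$$v_l\approx u_iv_{l-1}\quad\big(0\le i<r,\ \max\{1,ia\}<l\le(i+1)a\big),\qquad u_i\approx v_{ia}\quad(1\le i<r).$$
Since $2\le ra\le s$, all these variables exist. After clearing denominators, we have a system with at most $8s$ inequalities and norm at most $3b^2$. Choosing the variables one at a time gives a strict solution.

In any weak solution, all the variables in these inequalities are positive. Moreover $v_a\le b^{-a}$, and $v_{(i+1)a}\le u_i^av_{ia}\le v_{ia}^{\kappa}$ for $1\le i<r$. Hence
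$$0<v_{ra}\le b^{-a\kappa^{r-1}}\le b^{-\kappa^r/2}.$$
We have $v_{ra}=4s\zeta-1$ for a coordinate $\zeta$ of the parameter. If $\zeta$ is rational, its denominator is therefore at least $b^{\kappa^r/2}$.

Now apply Lemma 2. For $C$ large enough, $b\ge2^{\tau/5}$ and the distances are below $1920n^4s^2b^2\le2^\tau$. ∎

**The upper bound.** Part (a) follows from a separation bound that does not depend on the number of forms.

**Lemma 4.** *Let $f_1,\dots,f_m$ be forms of height at most $H\ge1$, and let $\mu=\max_{\alpha,\beta}\min_kf_k(\alpha,\beta)$. If $\mu\ne0$, then $|\mu|\ge(80s^6H)^{-\Gamma}$, where $\Gamma=(44\kappa)^r$.*

*Proof sketch.* The number $\mu$ is a critical value of a trilinear function of $\alpha$, $\beta$ and at most $L+L'-1$ multipliers. One of these three groups has at most $r$ variables, which keeps the degree of the associated sparse resultant at most $\Gamma$. Two perturbation steps turn the resultant into a nonzero integer polynomial with root $\mu$. The full proof is in Appendix C. ∎

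*Proof of Theorem 2(a).* Let $H=2^\tau$. At almost every parameter, no nonzero form of height at most $H$ vanishes. Fix such a parameter, and let $f_1,\dots,f_m$ be all the forms of height at most $H$ that are positive there. By Lemma 4, some parameter makes all of them at least $(80s^6H)^{-\Gamma}$.

Round that parameter to multiples of $2^{-B}$, staying inside the simplices and moving each coordinate by at most $2^{-B}$. Each $f_k$ changes by at most $2sH2^{-B}$, so it stays positive when $C$ is large enough. Every form of height at most $H$ now has the same sign at the original and the rounded parameter.

A difference of two $d_\beta$-distances is such a form. The two parameters therefore order all distances in the same way, and each $D_i$ selects the same pairs of points at both. A difference of two merge distances is then also such a form, with coefficients $d_j(a_i,b_i)-d_j(a_i',b_i')$, where $(a_i,b_i)$ and $(a_i',b_i')$ are the selected pairs. So the two runs agree. ∎

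**Certifying good parameters.** When $r$ is bounded, Theorem 2(a) gives a polynomial-size certificate whenever an open set of parameters has loss $0$. For unbounded $r$ there are no efficiently checkable certificates of any kind, unless $\mathrm{NP}=\exists\mathbb R$.

**Theorem 3.** *For the quantile linkages, with $L$ and $L'$ part of the input, deciding whether some parameter has loss $0$ is $\exists\mathbb R$-complete. For each fixed $\epsilon\in(0,1/2)$, it is $\exists\mathbb R$-hard to distinguish the following two cases, even on thin instances with distances $n^{O(1)}$: a nonempty open set of parameters has loss $0$, or every parameter has loss at least $1/2-\epsilon$.*

The proof, in Appendix C, relaxes polynomial equations by a tolerance that lies below the bound of Lemma 4.

## 5 Conclusion

In this work we showed that a small execution tree does not make it easy to learn a metric and a merge function together. We also determined the precision of the learned weights, up to a constant factor for each fixed number of merge functions. These are worst-case bounds for learners that must return a member of the family. They do not apply to learners that return some other algorithm, such as one from the linear family of Balcan, Seiler and Sharma (2024). The two precision bounds differ by a factor $2^{O(r)}$, and we leave that gap open.

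## References

- M. Abrahamsen, A. Adamaszek and T. Miltzow. The art gallery problem is $\exists\mathbb R$-complete. STOC, 2018.
- N. Amenta and G. M. Ziegler. Deformed products and maximal shadows of polytopes. *Contemp. Math.* 223, 1999.
- M.-F. Balcan, T. Dick and M. Lang. Learning to link. ICLR, 2020. arXiv:1907.00533.
- M.-F. Balcan, V. Nagarajan, E. Vitercik and C. White. Learning-theoretic foundations of algorithm configuration for combinatorial partitioning problems. COLT, 2017.
- M.-F. Balcan, C. Seiler and D. Sharma. Accelerating ERM for data-driven algorithm design using output-sensitive techniques. NeurIPS, 2024. arXiv:2204.03569.
- S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.
- J. Canny. Generalised characteristic polynomials. *J. Symbolic Comput.*, 1990.
- J. Chen, X. Huang, I. Kanj and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 2006.
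- J. Erickson, I. van der Hoog and T. Miltzow. Smoothing the gap between NP and $\exists\mathbb R$. FOCS, 2020.
- R. Gupta and T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM J. Comput.*, 2017.
- K. A. Hansen. The real computational complexity of minmax value and equilibrium refinements in multi-player games. *Theory Comput. Syst.*, 2019.
- K. A. Hansen, T. D. Hansen, P. B. Miltersen and T. B. Sørensen. Approximability and parameterized complexity of minmax values. WINE, 2008.
- G. Jeronimo, D. Perrucci and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM J. Optim.*, 2013.
- C. Knauer, S. König and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.*, 2015.
- T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optim.*, 1996.
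- R. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *J. Econ. Theory*, 1997.
- P. Pardalos and S. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1991.
- P. Pedersen and B. Sturmfels. Product formulas for resultants and Chow forms. *Math. Z.*, 1993.
- M. Schaefer and D. Štefankovič. Fixed points, Nash equilibria, and the existential theory of the reals. *Theory Comput. Syst.*, 2017.
- D. Sharma. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887, 2026.
- M. Sombra. The height of the mixed sparse resultant. *Amer. J. Math.*, 2004. arXiv:math/0211449.
- B. von Stengel and D. Koller. Team-maxmin equilibria. *Games Econ. Behav.*, 1997.

## A Appendix for Encoding Inequalities as Clustering Instances

### A.1 Proof of Lemma 1

**The instance.** The points are $1,\dots,n$, and the targets are the odd and the even points. Let $h=n/2$, and call $1,\dots,h$ the *anchors*. There are at least $L'$ anchors of each parity.

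Point $h+1+k$ is assigned the form $f_k$, for $0\le k\le m$. Every later point is assigned the constant form $1$. Write $f^t$ for the form of point $t$, and $F^t_{ij}$ for its coefficients. All these forms have height at most $H$. Set
$$K=(2L'+1)H,\qquad Y=4(n+1)K,\qquad W=2Y,\qquad Z=2(n+1)W.$$

Let $E_t$ be the set of points $u<t$ with the parity of $t$, and $O_t$ the set of the other points $u<t$. We define symmetric values $e_j(u,t)$ as follows. First, $e_j(1,2)=Z$. For $3\le t\le h$, let $e_j(u,t)=tW$ if $u\in E_t$, and $e_j(u,t)=tW+1$ if $u\in O_t$.

For $t>h$, arrange each of $E_t$ and $O_t$ in a list. Each list has some length $q\ge L'$, so $1=\rho_1(q)<\dots<\rho_{L'}(q)=q$. Order $E_t$ so that these $L'$ positions hold anchors. Order $O_t$ so that $t-1$ is last. If $u$ is at position $p$ of its list, start from the value
$$\begin{cases}tW+2iH&\text{if }p=\rho_i(q),\\ tW+(2i-1)H&\text{if }\rho_{i-1}(q)<p<\rho_i(q).\end{cases}$$
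Add $Y$ if $u$ is last in its list. Subtract $F^t_{ij}$ if $u\in E_t$ and $p=\rho_i(q)$. The result is $e_j(u,t)$.

For every $j$, these values are nondecreasing along each list. They lie in $[tW,tW+K]$, except that the last one lies in $[tW+Y,tW+Y+K]$. Consequently,
$$tW\le e_j(u,t)<(t+1)W\le Z/2\qquad\text{for all }t\ge3,\ u<t.\tag{2}$$

For distinct points, let $d_j=T+e_j$, where $T=3nZ$. The distances are at most $(3n+1)\cdot16(n+1)^2(2L'+1)H<40n^4H$, using $n\ge4L'\ge8$. If $\sum_u\xi_u=0$, then
$$\sum_{u\ne t}\xi_u\xi_t\,d_j(u,t)^2\le(-T^2+3TZn)\|\xi\|_2^2=0.$$
By Schoenberg's criterion, each $d_j$ is a Euclidean metric. Adding $T$ shifts all merge distances equally, so we analyze the run using $e_j$, and write $D$ for the resulting merge distance.

**The order of merges.** We claim that until point $n$ is merged, the state has the following shape for some $t\ge3$. The points $t,\dots,n$ are singletons. The points $1,\dots,t-1$ form either one *old* cluster, or two old clusters that separate $1$ from $2$.

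This holds initially with $t=3$. In such a state, (2) shows that $t$ is at merge distance below $(t+1)W$ from each old cluster. Every pair that involves a later singleton is at merge distance at least $(t+1)W$. So either $t$ joins an old cluster, or the two old clusters merge. Both steps preserve the shape.

Call the second kind of step a *collapse* if it occurs before point $n$ is merged. After a collapse, the remaining points join the single old cluster in order. We need two facts about collapses.

(i) *If $\alpha_{L'}\ge1/2$, there is no collapse.* The two old clusters separate $1$ from $2$, so their merge distance is at least $\alpha_{L'}Z\ge(n+1)W$.

(ii) *If $\alpha_{L'}Y\le K$, there is a collapse before point $4$ is merged.* The first merge is always $\{1,3\}$. After it,
$$D(\{1,3\},\{2\})=(1-\alpha_{L'})(3W+1)+\alpha_{L'}Z\le3W+1+W/2<4W.$$

**Where points go.** Suppose $t$ joins one of two old clusters. Call $t$ *placed* if that cluster contains the point of $\{1,2\}$ with the parity of $t$, and *misplaced* otherwise. Points $1$ and $2$ count as placed. By induction, anchors are never misplaced.

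Let $t>h$. If all earlier points are placed, the old clusters are $E_t$ and $O_t$. Both lists are sorted under every $e_j$, and hence under every mixture. Therefore
$$D(O_t,\{t\})=tW+\sum_i2iH\alpha_i+\alpha_{L'}Y,\qquad D(E_t,\{t\})=D(O_t,\{t\})-f^t(\alpha,\beta).\tag{3}$$
Unless a collapse comes first, $t$ is placed if $f^t>0$ and misplaced if $f^t<0$.

Suppose instead that $t-1$ is misplaced. Then $\alpha_{L'}Y>K$ by (ii). The cluster holding the anchors with the parity of $t$ contains the last elements of both lists. Its merge distance to $t$ is thus at least $tW+\alpha_{L'}Y>tW+K$. The other cluster contains neither last element, so its merge distance to $t$ is at most $tW+K$. Hence $t$ is misplaced too, unless a collapse comes first. The distances from $t$ to that other cluster do not depend on $j$, because it contains no anchor with the parity of $t$.

**The loss.** If all the $f_k$ are positive, then (i) excludes a collapse, and (3) shows that every point is placed. The root separates the two targets, which proves property 1.

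Suppose some $f_k$ is negative. If there is a collapse, the root splits off point $n$, and the loss is $1/2-1/n$. Otherwise the first misplaced point lies in $[h+1,h+1+m]$, and all later points are misplaced. At least $h$ points are placed and at least $h-m$ are misplaced. The loss is the smaller of these two counts divided by $n$, which proves property 2.

**The execution tree.** If $h+1$ is placed, then $f_0\ge0$, and there is no collapse by (i). So in a run with a collapse, every non-anchor merged before the collapse is misplaced, and the time of the collapse determines the run. A run without a collapse is determined by its first misplaced point, if any, which leaves at most $m+2$ possibilities. There are at most $n+m+2\le2n$ runs, so the instance is thin.

Finally, assume the hypotheses of property 3. Since the tie-breaking order is fixed, each comparison in a run imposes one strict or weak inequality.

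First take a run in which $h+1$ is not placed. With $L'=2$, the merge distance of the two old clusters equals $\alpha_1(3W+1)+\alpha_2Z$ from the first merge on. The merge distances from points $t\le h+1$ to the two old clusters are affine in $\alpha$ and independent of $\beta$. For later points, the same holds for the wrong cluster, and the right cluster always loses to the wrong one. So the region of this run is an interval times $\Delta_L$.

Now take a run in which $h+1$ is placed. No parameter places every point, so the first misplaced point is $h+1+k$ for some $1\le k\le m$. The region is defined by the conditions that $f_0,\dots,f_{k-1}$ are positive and $f_k$ is negative, each strictly or weakly. For $k<m$, all these conditions are affine. For $k=m$, the last condition follows from the others by hypothesis. In both cases the region is convex. ∎

### A.2 Proof of Proposition 1

As in Lemma 2, convert each inequality to a form $f$ with coefficients $F_{ij}$ and height at most $H$. Let $T=3(L'+1)H$. The instance for $f$ consists of the origin $o$ and points $a_i,c_i$ for $i\in[L']$. Every coordinate of $a_i$ is $-(T+3iH)$, and the $j$-th coordinate of $c_i$ is $T+3iH+F_{ij}$. Write $A=\{a_i\}$ and $A'=\{c_i\}$. The target is $(A\cup\{o\},A')$.

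Distances within $A$ or within $A'$ are below $T$, and all others exceed $T$. So $A$ and $A'$ form first. Since $\rho_i(L')=i$, we have $D(A',\{o\})-D(A,\{o\})=f$. Also $D(A,\{o\})<2T<D(A,A')$. The loss is therefore $0$ if $f>0$, and $1/(2L'+1)$ if $f<0$. Averaging over the $m$ instances proves the claim. ∎

## B Appendix for Output-Sensitive Algorithm Selection

*Proof of Lemma 3.* Label the vertices $0,\dots,N-1$, add an isolated vertex $N$, and let $M=4N$. The variables are $x$ and, on the $y$ side, $w_l,p_l$ for $l\in[\omega]$. For $c\in\{0,\dots,N\}$, define the affine expressions
$$z_{l,c}=Mw_l-4c,\qquad g_{l,c}=M^2p_l-8Mcw_l+16c^2.$$
With $\delta_l=p_l-w_l^2$, we have $g_{l,c}=z_{l,c}^2+M^2\delta_l$. After the bounds $0<x,w_l,p_l<1$, impose the following inequalities.

- (S1) $p_{l+1}\pm2(z_{l,c}-w_{l+1})<g_{l,c}$, for all $l<\omega$, all $c$, and both signs.
- (S2) $2g_{l,c}+2g_{l',c'}>17$, for all $l<l'$ and all $c,c'$ that are equal or non-adjacent.
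- (S3) $x<w_1$.
- (S4) $p_1<xw_1$.

The size and norm are as claimed, and only (S4) is not affine.

**A weak solution gives a clique.** By (S3) and (S4), $p_1\le xw_1\le w_1^2$, so $\delta_1\le0$. Suppose $\delta_l\le0$ with $l<\omega$. Since $Mw_l+w_{l+1}\in[0,M+1]$, some $c$ satisfies $|z_{l,c}+w_{l+1}|\le2$. For this $c$, (S1) gives
$$\delta_{l+1}\le(z_{l,c}-w_{l+1})(z_{l,c}+w_{l+1})-2|z_{l,c}-w_{l+1}|+M^2\delta_l\le0.$$
Thus $\delta_l\le0$ for every $l$.

Choose $v_l\in\{0,\dots,N\}$ with $|z_{l,v_l}|\le2$. Then $g_{l,v_l}\le4$. By (S2), the vertices $v_1,\dots,v_\omega$ are distinct and pairwise adjacent.

**A clique gives a strict solution.** Let $v_1,\dots,v_\omega$ be a clique. Put $w_{\omega+1}=1/2$ and $w_l=(4v_l+w_{l+1})/M\in(0,1)$. Choose $p_l$ so that $\delta_l=-\theta(2M^2)^l$, where $\theta>0$ is small enough that every $p_l$ is positive.

We have $z_{l,c}=w_{l+1}+e$ with $e=4(v_l-c)$. Since $e=0$ or $|e|\ge4$,
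$$z_{l,c}^2-w_{l+1}^2=e(2w_{l+1}+e)\ge2|e|.$$
Together with $\delta_{l+1}<M^2\delta_l$, this proves (S1).

In (S2), we have $(c,c')\ne(v_l,v_{l'})$, so one of $|z_{l,c}|$ and $|z_{l',c'}|$ is at least $3$. The left side is therefore at least $18+2M^2(\delta_l+\delta_{l'})$, which exceeds $17$ for small $\theta$. Finally, $p_1<w_1^2$, so any $x$ slightly below $w_1$ satisfies (S3) and (S4). ∎

## C Appendix for Parameter Precision

### C.1 Proof of Lemma 4

For a polynomial $P$, let $\|P\|$ be the sum of the absolute values of its coefficients. We use the following published result.

**Fact (Sparse resultant).** Let $\mathcal A_0,\dots,\mathcal A_\nu\subset\mathbb Z^\nu$ be finite sets whose Minkowski sum affinely generates $\mathbb Z^\nu$. Suppose the family is *essential*: every proper subfamily of $e$ sets has a Minkowski sum of dimension at least $e$. Let $M_l$ be the normalized mixed volume of the convex hulls of all the sets except $\mathcal A_l$.

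Then there is a nonzero integer polynomial $\operatorname{Res}$ in the coefficients of $\nu+1$ polynomials with these supports, which vanishes whenever they have a common zero in $(\mathbb C\setminus\{0\})^\nu$. It is homogeneous of degree $M_l$ in the coefficients of the $l$-th polynomial (Pedersen and Sturmfels, 1993). Its coefficients have absolute value at most $\prod_l|\mathcal A_l|^{M_l}$ (Sombra, 2004, Theorem 1.1).

We also need a way to pass to limits. For a nonzero polynomial $R(X,T)$ in two groups of variables, consider the monomials in $X$ of least total degree that occur in $R$. The coefficient of any one of them is a nonzero polynomial in $T$, which we call a *lowest coefficient* of $R$.

**Lemma 5.** *Let $R_1,\dots,R_h$ be nonzero real polynomials with lowest coefficients $P_1,\dots,P_h$. Suppose $T(X)$ is continuous at $0$, and $\prod_iR_i(X,T(X))=0$ for all real $X$ near $0$. Then $P_i(T(0))=0$ for some $i$.*

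*Proof.* Let $R_i^*$ be the part of $R_i$ of least degree $e_i$ in $X$. Replace $X$ by $\theta X$, divide by $\theta^{\sum_ie_i}$, and let $\theta\to0$. This gives $\prod_iR_i^*(X,T(0))=0$ for all $X$. So one factor is the zero polynomial in $X$. ∎

We now prove Lemma 4. Regard the coefficients $F=(F_{kij})$ of the forms as real variables, and let $F^0$ be the given integer array. The value $\mu(F)$ is continuous in $F$.

**Step 1: $\mu(F)$ is a critical value.** Take a maximizer $(\alpha,\beta)$, with supports $I$ and $J$. It is a local maximum of $\min_kf_k$ on the affine hull of its face, which has dimension $|I|+|J|-2$. Within that hull, zero is a convex combination of the gradients of the forms attaining the minimum. Otherwise some direction would increase all of those forms.

By Carathéodory's theorem, this combination can be taken to have positive weights $\lambda_k$ on a set $U$ of at most $|I|+|J|-1$ forms. Write $\sigma=(U,I,J)$, and consider
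$$\sum_{k\in U,\,i\in I,\,j\in J}F_{kij}\lambda_k\alpha_i\beta_j .$$
In each of the three groups of variables, eliminate one variable using the fact that the group sums to $1$. This gives a polynomial $\Phi^\sigma_F(z)$ that is affine in each group. Each of its coefficients is a signed sum of at most eight entries of $F$.

All the forms in $U$ equal $\mu(F)$ at the maximizer, so the derivatives in $\lambda$ vanish there as well. Thus $\Phi_F^\sigma$ has a critical point with positive coordinates and value $\mu(F)$.

Let the groups now have $n_1,n_2,n_3$ variables, numbered so that $n_3\le r-1$. Then $\nu=n_1+n_2+n_3\le4s-4$ and $\prod_a(n_a+1)\le2s^3$. There are finitely many possible $\sigma$.

For almost every $F$, all real critical points of all the $\Phi^\sigma_F$ are nondegenerate. Indeed, adding $c_k+c_i'+c_j''$ to $F_{kij}$ adds an arbitrary affine function to $\Phi_F^\sigma$. The claim then follows from Sard's theorem, applied to the gradient map, and Fubini's theorem.

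**Step 2: a resultant of small degree.** Fix $\sigma$ with $\nu\ge1$ such that $\Phi^\sigma_F$ has a nondegenerate critical point for some $F$. Let $\mathcal A_0$ consist of the exponents of all monomials of degree at most one in each group. For $1\le l\le\nu$, let $\mathcal A_l$ consist of those that do not involve the group of $z_l$. These sets contain the supports of $\Phi^\sigma_F$ and of $\partial\Phi_F^\sigma/\partial z_l$, respectively.

The set $\mathcal A_0$ affinely generates $\mathbb Z^\nu$. Any $e$ rows of a nonsingular Hessian have nonzero entries in at least $e$ columns. So any $e$ of the sets $\mathcal A_1,\dots,\mathcal A_\nu$ involve at least $e$ variables, and their Minkowski sum has dimension at least $e$. The family is therefore essential.

The convex hull of each set is the Minkowski sum of the standard simplices of the groups it involves. By multilinearity, $M_l$ counts the ways to assign each of the other $\nu$ sets to a group it involves, with group $a$ receiving exactly $n_a$ sets.

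There are at most $\binom{\nu}{n_3}$ choices for the sets assigned to group 3. Among the rest, a set belonging to a variable of group 1 must go to group 2, and vice versa. Only $\mathcal A_0$ and the $n_3$ sets belonging to variables of group 3 can have two options. Hence
$$\sum_lM_l\le(\nu+1)\binom{\nu}{n_3}2^{n_3+1}\le r2^r\binom{4s}{r}\le\left(\frac{16es}{r}\right)^r\le\Gamma .$$
The resultant has at most $\prod_l|\mathcal A_l|^{M_l}$ monomials, so the Fact gives $\|\operatorname{Res}\|\le(4s^6)^\Gamma$.

**Step 3: a polynomial relation between $F$ and $\mu(F)$.** Let $X_l$ be a polynomial with support $\mathcal A_l$ and indeterminate coefficients, and define
$$R^\sigma(X;F,t)=\operatorname{Res}\left(\Phi_F^\sigma-t+X_0,\ \frac{\partial\Phi_F^\sigma}{\partial z_1}+X_1,\ \dots,\ \frac{\partial\Phi_F^\sigma}{\partial z_\nu}+X_\nu\right).$$
This polynomial is nonzero, as setting $F=0$ and $t=0$ shows. Let $P^\sigma(F,t)$ be a lowest coefficient with respect to $X$. Each variable of $\operatorname{Res}$ was replaced by a linear expression of norm at most $10$. So $P^\sigma$ is a nonzero integer polynomial of degree at most $\Gamma$, and $\|P^\sigma\|\le(40s^6)^\Gamma$.

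Suppose $z$ is a nondegenerate critical point of $\Phi_F^\sigma$ with positive coordinates and value $t$. By the implicit function theorem, for small $X$ the last $\nu$ polynomials have a common zero $z(X)$ with positive coordinates that tends to $z$. With $t(X)=(\Phi_F^\sigma+X_0)(z(X))$, we get $R^\sigma(X;F,t(X))=0$. Lemma 5 now gives $P^\sigma(F,t)=0$.

When $\nu=0$, the polynomial $\Phi_F^\sigma$ is a single entry $F_{kij}$, and we take $P^\sigma=F_{kij}-t$. Multiplying over all $\sigma$ for which $P^\sigma$ has been defined, Step 1 gives
$$\prod_\sigma P^\sigma(F,\mu(F))=0$$
for almost every $F$. By continuity, this holds for every $F$.

**Step 4: specializing to $F^0$.** Apply Lemma 5 to the nonzero polynomials $P^\sigma(F^0+X,t)$, with $t(X)=\mu(F^0+X)$. We obtain a nonzero $Q\in\mathbb Z[t]$ with $Q(\mu)=0$ and
$$\|Q\|\le(40s^6)^\Gamma(H+1)^\Gamma\le(80s^6H)^\Gamma .$$
Suppose $0<|\mu|<1$. Divide $Q$ by the largest power of $t$ that divides it. The constant term is now a nonzero integer, and evaluating at $\mu$ gives $1\le|\mu|\,\|Q\|$. ∎

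### C.2 Proof of Theorem 3

**Membership.** Given a real parameter, a pruning and a matching, a real RAM can run the algorithm and check the loss in polynomial time. Every problem with such a verifier lies in $\exists\mathbb R$ (Erickson, van der Hoog and Miltzow, 2020).

**Hardness.** The following problem is $\exists\mathbb R$-complete (Abrahamsen, Adamaszek and Miltzow, 2018). Given equations of the types $u_a=1$, $u_a+u_b=u_c$ and $u_au_b=1$, decide whether they have a solution in $[1/2,2]^q$.

Substitute $u_a=(1+3x_a)/2$, and add the equations $x_a-y_a=0$. Write each product equation as $(1+3x_a)(1+3y_b)-4=0$, and clear denominators in the others. We obtain equations $g_e(x,y)=0$ on $[0,1]^{2q}$. Each $g_e$ is affine in $x$ and in $y$, with integer coefficients and $\|g_e\|\le18$.

Suppose these equations have no solution. Use (1) on $\Delta_{q+1}\times\Delta_{q+1}$ to write the polynomials $\pm g_e$, $x_a$, $1-x_a$, $y_a$ and $1-y_a$ as forms of height $O(q^2)$. For these forms $\mu<0$. By Lemma 4, there is an absolute integer constant $c$ such that
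$$\max_e|g_e(x,y)|\ge|\mu|>2^{-2^{cq}}\qquad\text{throughout }[0,1]^{2q}.\tag{4}$$

Now let $T=cq$, and introduce further variables $x_0',\dots,x_T'$ and $y_0',\dots,y_T'$. Besides the unit box bounds, impose
$$x_0',\,y_0'<\tfrac12,\qquad x'_{l+1},\,y'_{l+1}<x'_ly'_l\quad(0\le l<T),\qquad -x'_T<g_e<x'_T\quad\text{for all }e.$$
After clearing denominators, this is a system of polynomial size and bounded norm.

Every weak solution has $x_T'\le2^{-2^T}$. So if the equations have no solution, (4) shows that the system has no weak solution.

If the equations do have a solution, choose positive values of the new variables that satisfy their inequalities strictly. Then move the solution slightly into the open unit box, keeping $|g_e|<x_T'$ for all $e$. This is a strict solution. Lemma 2 completes the reduction. ∎
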